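# Exact Sparse Recovery Within $n^{o(1)}$ of the Spark Bound for Arbitrary Atom Sets and Smoothed Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a signal $y=Ax_0$ combine $m$ of the $n$ atoms of a real matrix $A$. The representation $x_0$ is the sparsest one whenever $m<\operatorname{Spark}(A)/2$, but guarantees for finding it efficiently rely on further conditions on the atoms. We show that these conditions can be dropped if the nonzero coefficients are mildly random, for instance if each is perturbed independently and uniformly by up to a fixed percentage. For every $A$ and every support, a randomized matching pursuit then returns, with probability $0.99$, an exact representation with at most $m\exp(O(\sqrt{\ln n\ln\ln n}))=m\,n^{o(1)}$ nonzeros. It therefore recovers $x_0$ itself for $m$ up to $\operatorname{Spark}(A)/n^{o(1)}$. It uses a single signal and an expected number of real arithmetic operations polynomial in the dimensions of $A$. Neither bound involves coherence, conditioning, atom norms or the dynamic range of $x_0$. The proof follows one coefficient through the polar polytopes of a sequence of preconditioned atom sets. A variant is stable under bounded perturbations of $y$ that are independent of the coefficients.

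**Keywords:** Sparse representations, Spark, Orthogonal Matching Pursuit (OMP), polar polytopes, smoothed analysis.

## 1. Introduction

Suppose we are given a signal $y\in\mathbb R^d$ and atoms $a_1,\dots,a_n$, the columns of a real matrix $A$, with $n\ge2$. The atoms may have any norms. We would like to solve
$$\min_x\|x\|_0\quad\text{such that}\quad Ax=y,\tag{P0}$$
where $\|x\|_0$ counts nonzero entries. Uniqueness is governed by $\operatorname{Spark}(A)$, the size of the smallest linearly dependent set of atoms.

**Theorem 1.1 (Donoho and Elad [1]).** *If $y=Ax_0$ and $\|x_0\|_0<\operatorname{Spark}(A)/2$, then $x_0$ is the unique solution of* (P0).

Much more is asked of $A$ when $x_0$ has to be found efficiently. Basis Pursuit [2] succeeds under the condition of Fuchs [3], and OMP [4] under the Exact Recovery Condition of Tropp [5]. Plumbley [6] interpreted both on the *polar polytope* $\{c:|a_j^Tc|\le1\text{ for all }j\}$ and showed that the Fuchs condition is also necessary. He observed too that OMP can recover $x_0$ after choosing wrong atoms, if it eventually *covers* the support. Zhang [7] proved such eventual recovery under restricted isometry.

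These conditions concern lengths and angles, and a large Spark implies none of them. In this paper we ask how much of the range of Theorem 1.1 can be reached with no condition on lengths or angles.

### 1.1 Recovery on arbitrary atom sets

In the worst case (P0) is NP-hard [8]. For each $\gamma>0$ it cannot even be approximated efficiently within a factor $2^{\log^{1-\gamma}n}$, unless NP has randomized quasi-polynomial algorithms [9], [10].

Positive results therefore assume something. Natarajan's bound for greedy selection [8] involves the norm of a pseudoinverse. Kelner, Koehler, Meka and Rohatgi [11] precondition certain structured ill-conditioned matrices, and Aigner-Horev, Hefetz and Trushkin [12] perturb the matrix at random.

The closest work we know is that of Chandrasekaran, Meka and Stavropoulos [13]. They allow any matrix and take the *support* to be uniformly random. They obtain small prediction error in noisy regression from a number of rows that grows as the fourth power of the sparsity, with a mild dependence on a condition number. Their guarantee concerns $Ax_0$ and does not identify $x_0$.

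We leave both the matrix and the support arbitrary, and put the randomness in the coefficients, as in smoothed analysis [14], [15].

**Definition 1.2.** Let $S$ be a fixed set of $m\ge1$ indices and let $\phi\ge1$. A random vector $x_0=(x_i)$ vanishing outside $S$ is *$\phi$-smooth* if there are numbers $R_i>0$ such that, for each $i\in S$,

1. $|x_i|\le R_i$, and
2. given the other coefficients, $x_i$ falls in any half-open interval of length $R_i/n$ with probability at most $\phi/n$.

For example, take any nonzero numbers $\bar x_i$ and put $x_i=\bar x_i(1+\rho u_i)$, with $0<\rho\le1$ and $u_i$ independent and uniform on $[-1,1]$. This vector is $1/\rho$-smooth. Independent uniform integers in $\{1,\dots,n\}$ are $1$-smooth, so about $\log_2n$ random bits per coefficient suffice.

We count exact real arithmetic, square roots, comparisons and uniform random numbers as single operations.

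**Theorem 1.3.** *There are an absolute constant $C$ and a randomized algorithm with the following properties. Given only $A$ and a signal $y$ in its column span, it returns $\hat x$ with $A\hat x=y$, using an expected number of operations polynomial in $n$ and $d$.*

*Let $A$ be arbitrary, let $y=Ax_0$ with $x_0$ $\phi$-smooth on any set of $m$ indices, and let $0<\varepsilon<1$. If positive integers $D,h$ satisfy*
$$D\ \ge\ \frac{\phi m}{\varepsilon}\Big(\frac nD\Big)^{1/h}(C\ln n)^{3h+10},\tag{1}$$
*then $\|\hat x\|_0\le D$ with probability at least $1-\varepsilon$ over $x_0$ and the algorithm. If also $D+m<\operatorname{Spark}(A)$, then $\hat x=x_0$ on this event.*

**Corollary 1.4.** *In the same setting, let $n\ge16$ and $\Gamma=\exp(C'\sqrt{\ln n\ln\ln n})$, for a suitable absolute constant $C'$. Each of the following holds with probability at least $1-\varepsilon$.*

1. *We have $\|\hat x\|_0\le\phi m\Gamma/\varepsilon$. Moreover $\hat x=x_0$ if $m<\varepsilon\operatorname{Spark}(A)/(2\phi\Gamma)$.*
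2. *If $\operatorname{Spark}(A)\ge cn$ and $m\le c'\varepsilon n/(\phi\ln^{13}n)$, then $\hat x=x_0$. Here $0<c\le1$, and $c'>0$ depends only on $c$.*

Thus, for fixed $\phi$ and $\varepsilon$, any polynomial number of atoms in general position in $\mathbb R^d$ allows recovery of $d^{1-o(1)}$ nonzeros. The factor $\Gamma$ is asymptotically smaller than the worst-case barrier quoted above, for every $\gamma<1/2$.

We may also read $A$ as a parity check matrix. Every real linear code of length $n$ and minimum distance $\Delta$ can then be decoded from $\Delta/n^{o(1)}$ errors with smooth values, at any fixed positions.

The algorithm alternates between preconditioning the atoms and running a stagewise OMP, in the manner of [16]. Signal-dependent preconditioning also underlies sparse Bayesian learning [17], and our multiplicative weights follow Clarkson [18]. The difficulty is that a preconditioner computed from $y$ depends on the coefficients, so their randomness may be used up. We borrow from adaptive data analysis [19] the idea of randomizing decisions to limit this dependence, which we measure by maximal leakage [20]. The main new step is to show that the pursuit can learn much about a coefficient only by making progress towards covering its atom.

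Sections 2 and 3 describe the preconditioning and the pursuit. Section 4 bounds what is learned about one coefficient, and Section 5 proves the results above. Section 6 treats perturbed signals. Unmarked norms are Euclidean or spectral, and $P_U$ is the orthogonal projection onto $U$.

## 2. Balanced Atom Sets

Give each atom a weight $p_j>0$, and write $p(T)=\sum_{j\in T}p_j$. For a matrix $B$ with $d$ columns, put $b_j=Ba_j/\|Ba_j\|$, with $b_j=0$ if $Ba_j=0$. We call $B$ *balanced* for $p$ if $\ker B$ is spanned by atoms and
$$\dim\ker B\le\sum_jp_j,\qquad\sum_jp_j\,b_jb_j^T\preceq2I.\tag{2}$$
In particular, an atom of weight greater than $2$ must lie in $\ker B$.

Such scalings go back to Barthe [21] and Forster [22]. We use the following algorithmic form.

**Theorem 2.1 (Dadush and Ramachandran [23]).** *Let $u_1,\dots,u_N$ span $\mathbb R^k$. Let $c_j>0$ have sum $k$, with $c(J)\le\operatorname{rank}\{u_j:j\in J\}$ for all $J$. Given $0<\xi<1$, a deterministic algorithm finds $z_j>0$ such that*
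$$\Big|z_j\,u_j^T\Big(\sum_lz_lu_lu_l^T\Big)^{-1}u_j-c_j\Big|\le\xi\quad\text{for all }j,$$
*in a number of operations polynomial in $N$ and $\log(1/\xi)$.*

Until Section 6 we assume that $A$ has rank $d$, as we may after deleting redundant rows.

**Lemma 2.2.** *If all $p_j\ge1/(2n)$, a balanced $B$ can be computed deterministically in polynomially many operations.*

*Proof.* Choose $T$ to minimize $\operatorname{rank}\{a_j:j\in T\}-p(T)$. This is submodular minimization, which is strongly polynomial [24]. Let $W$ be the span of the atoms in $T$, and put $u_j=P_{W^\perp}a_j$ for $j\notin T$. Comparing $T$ with $\emptyset$ and with $T\cup J$ gives
$$\dim W\le p(T),\qquad p(J)\le\operatorname{rank}\{u_j:j\in J\}\quad(J\subseteq T^c).\tag{3}$$
If $T^c$ is empty, take $B=0$.

Otherwise raise the weights on $T^c$, one at a time, as far as the rank inequalities permit. Each step is another submodular minimization. Call the result $c$. Every index now lies in a tight set, and unions of tight sets are tight, so $c(T^c)=\dim W^\perp$.

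Apply Theorem 2.1 in $W^\perp$ with $\xi=1/(4n)$, and put $\Sigma=\sum z_ju_ju_j^T$. The numbers $\kappa_j=z_ju_j^T\Sigma^{-1}u_j$ are at least $p_j/2$. Let $B$ vanish on $W$ and act on $W^\perp$ as a Cholesky factor with $B^TB=\Sigma^{-1}$. Then $\sum\kappa_jb_jb_j^T=B\Sigma B^T\preceq I$, which gives (2). ∎

### 2.1 Visualizing a balanced atom set

Take three atoms in the plane, no two parallel, each of weight $2/3$. An exact scaling turns them into three lines at $60^\circ$, whatever their original lengths and angles. The polar polytope of the $b_j$ is then a regular hexagon.

Balancing does not prevent cancellation. A large balanced set can still contain a pair $b_{1,2}=(\cos\beta,\pm\sin\beta,0,\dots,0)^T$ with $\beta$ tiny. The signal $b_1-b_2$ is then almost orthogonal to both of its atoms. But the correlation of $tb_1-b_2$ with $b_1$ is $t-\cos2\beta$, which is small only on a short interval of $t$. A smooth coefficient will usually miss this interval, provided that $B$ was chosen without much knowledge of $t$.

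## 3. Balanced Pursuit

Fix positive integers $D\le n$ and $h$. Let $Q$ be the least positive integer with $Q^h\ge4n/D$, and set
$$q=256+\lceil4\log_2n\rceil,\qquad\delta=q^{-8},\qquad F=Q/\delta,\qquad K=\lfloor D/(4F)\rfloor.$$
We use only parameters for which $K\ge1$. Atoms are selected through the soft threshold
$$\psi(u)=\begin{cases}0,&u\le1,\\ \big(1-(2-u)^2\big)^q,&1\le u\le2,\\ 1,&u\ge2.\end{cases}$$
This function is continuously differentiable. For $1<u<2$, write $g=1-(2-u)^2$. Then $\psi'^2=4q^2(1-g)g^{2q-2}$ and $1-\psi\ge1-g$, so
$$\frac{\psi'^2}{\psi(1-\psi)}\le4q^2g^{q-2}\le16q^2(\psi+2^{-q}).\tag{4}$$
The last step treats $g\ge1/2$ and $g<1/2$ separately.

**Algorithm.** Start with $p_j=D/(2n)$ for all $j$, and repeat the following *round*.

1. Compute a balanced $B$. If $By=0$, stop and express $y$ in a basis of $\ker B$ chosen from the atoms.
2. Put $M=\max_j|b_j^TBy|$, and draw a threshold $\theta$ uniformly from $(0,M)$.
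3. Start with $U=\{0\}$, and maintain the residual $r=(I-P_U)By$. For each $\tau\in\{\theta,2\theta,4\theta,\dots\}$ below $M$, in decreasing order, run the following *stage*.
   - Sweep through $j=1,\dots,n$. *Test* atom $j$ by selecting it with probability $\psi(|b_j^Tr|/\tau)$. If it is selected, add $b_j$ to the subspace $U$ and update $r$ at once.
   - Repeat until a whole sweep selects nothing.
4. Replace every $p_j$ by $p_j(1+F\|P_Ub_j\|^2)$.

Abort if the total number of selections reaches $K$.

Step 4 rewards every atom that is correlated with the selected subspace, whether or not it was selected. By (2), it adds at most $2F\dim U$ to the total weight. Hence
$$\dim\ker B\le\sum_jp_j\le D/2+2FK\le D\tag{5}$$
throughout, and any output has at most $D$ nonzeros.

A round with $\theta\le M/2$ always makes a selection, so the expected number of rounds is at most $2K+1$. A round has at most two stages on average. A stage has at most $n(n+1)\le2n^2$ tests, since no atom is selected twice in a round. The expected operation count is therefore polynomial on every input.

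### 3.1 Geometry of a round

The last sweep of a stage selects nothing. So after the stage, $r/(2\tau)$ satisfies strictly the inequalities defining the polar polytope
$$P^*=\{c:|b_j^Tc|\le1\text{ for all }j\}.$$
This limits both the cost of a round and the possible values of a coefficient. For $i\in S$ define
$$\lambda_i=R_i\|Ba_i\|,\qquad L_i=\lambda_i/\theta,\qquad o_i=\|P_Ub_i\|^2.$$
We call $L_i$ the *level* of the round for atom $i$, and $o_i$ its *overlap*.

**Lemma 3.1.** *A round makes at most $8\sum_{i\in S}L_i$ selections.*

*Proof.* At the start of stage $\tau$ we have $|b_j^Tr|\le4\tau$ for all $j$. For the first stage this holds because $2\tau\ge M$, and afterwards it follows from the preceding stage. Therefore
$$\|r\|^2=r^TBy=\sum_{i\in S}x_i\|Ba_i\|\,b_i^Tr\le4\tau\sum_{i\in S}\lambda_i.$$
A selected atom has $|b_j^Tr|>\tau$, so it reduces $\|r\|^2$ by more than $\tau^2$. The stage makes at most $4\sum\lambda_i/\tau$ selections. Now sum over $\tau$. ∎

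**Lemma 3.2.** *Fix $i\in S$ and write $y=y_0+tR_ia_i$. If a completed round has $L_i>0$ and $o_i\le1/2$, then $t$ lies in an interval of length $8/L_i$ determined by $y_0$, $B$, $U$ and $\theta$.*

*Proof.* We have $b_i^Tr=b_i^T(I-P_U)By_0+t\lambda_i(1-o_i)$, and this lies between $-2\theta$ and $2\theta$. ∎

Thus a round of high level either gives atom $i$ a large reward, or confines its coefficient to the short interval cut out by a slab of $P^*$. We next show that the second outcome is unlikely.

## 4. What the Pursuit Learns About One Coefficient

### 4.1 Transcripts and leakage

The range of $\theta$ depends on $y$ through $M$. For the analysis we remove this dependence. Put
$$\Theta=\sum_{i\in S}\lambda_i\ \ge\ \|By\|\ \ge\ M.$$
The *padded process* uses $\Theta$ in place of $M$ in steps 2 and 3, and stops in step 1 only if $\Theta=0$. It aborts as before.

Stages with $\tau\ge M$ select nothing, and rounds with $\theta\ge M$ change nothing. Given $\theta<M$, the threshold is uniform on $(0,M)$. Deleting the idle rounds and stages therefore gives exactly the original algorithm. If $By=0$ while $\Theta>0$, the padded process idles for ever.

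Fix $i\in S$ and condition on all other coefficients, so that $y=y_0+tR_ia_i$ with $t\in[-1,1]$. Drop the index from $\lambda_i$, $L_i$ and $o_i$, and put $\alpha=\lambda/\Theta\le1$. If $\alpha>0$, the level has density $\alpha/z^2$ on $z\ge\alpha$. So for any $\ell\ge1$, given $t$ and the past,
$$\Pr(L>\ell)=\frac\alpha\ell,\qquad\mathbb E\big[L^2\mathbf 1_{L\le\ell}\big]\le\alpha\ell,\qquad\mathbb E\Big[\frac L\ell\mathbf 1_{L\le n}\,\Big|\,L>\ell\Big]\le\ln n.\tag{6}$$
Consider a run of rounds that is stopped no later than the first one with $L>\ell$. It contains at most one such round, so summing (6) over the run gives
$$\mathbb E\sum\alpha\le\ell,\qquad\mathbb E\sum L^2\mathbf 1_{L\le\ell}\le\ell^2.\tag{7}$$

A *transcript* $\omega$ lists the thresholds and test outcomes so far. It determines the weights, $B$, $\Theta$, $U$ and the next action, without reference to $t$. Let $d\omega$ be the measure that gives each threshold its uniform law and each test outcome counting measure. Given $t$, transcripts have density $f_t(\omega)$, a product of one factor $\psi$ or $1-\psi$ for each test.

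We may reveal a threshold in two steps, first announcing whether $L>\ell$ and then giving its value. Neither step involves $t$.

For a set $\mathcal C$ of finite continuations of a given transcript, and an interval $I\subseteq[-1,1]$, define the *leakage* of $\mathcal C$ over $I$ as
$$\int_{\mathcal C}\sup_{t\in I}f_t(\omega)\,d\omega,$$
where $f_t$ includes only the new tests. The supremum of a product is at most the product of the suprema, so uniform leakage bounds for successive parts of a transcript multiply.

### 4.2 Leakage is controlled by overlap

**Lemma 4.1.** *Fix a transcript at the start of a round, an interval $I\subseteq[-1,1]$ and a number $b\ge\delta$.*

1. *Let $\ell\ge1$. Run the process until a round with $L>\ell$ is announced, or stop earlier by any rule depending only on the transcript. The resulting continuations whose overlaps sum to at most $b$ have leakage at most $1+6q|I|\ell\sqrt b$.*
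2. *For a single round with a given threshold, of level $L$, the outcomes with overlap at most $b$ have leakage at most $1+6q|I|L\sqrt b$.*

*Proof.* For part 1 we may limit the number of rounds, and afterwards let the limit tend to infinity.

Consider a *censored* process, in which a test automatically fails if its success would take the summed overlap above $b$. Whether a test is censored depends only on the transcript. Let $g_t$ be the density of this process. Censoring replaces some factors $1-\psi$ by $1$, so $f_t\le g_t$ on the continuations in question.

Fix $t_0\in I$. Since $\sup_Ig_t\le g_{t_0}+\int_I|\partial_tg_t|\,dt$, the leakage is at most
$$1+\int_I\mathbb E_t|Z|\,dt,\qquad Z=\partial_t\ln g_t,\tag{8}$$
with expectation under the censored process. Here we use that $\partial_tg_t=0$ wherever $g_t=0$.

Take an uncensored test of atom $j$ in stage $\tau$, with success probability $s$. Put $w=b_j^T(I-P_U)b_i$, so that $\partial_t(b_j^Tr)=\lambda w$. The test contributes to $Z$ a term of conditional mean zero. By (4), its conditional variance is
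$$\frac{(\partial_ts)^2}{s(1-s)}\le16q^2\Big(\frac\lambda\tau\Big)^2w^2(s+2^{-q}).\tag{9}$$
The term is zero if $s\in\{0,1\}$. We sum the two parts of (9) separately.

A success raises the overlap by $w^2/\|(I-P_U)b_j\|^2\ge w^2$. Consequently
$$\mathbb E_t\sum_{\text{tests}}s\,w^2=\mathbb E_t\sum_{\text{successes}}w^2\le b.$$
Since $\lambda/\tau\le\ell$, the first part contributes at most $16q^2\ell^2b$.

Next, $w^2\le1$, and the sum of $(\lambda/\tau)^2$ over the tests of one round is at most $2n^2\cdot\frac43L^2\le3n^2L^2$. The bounds (7) hold for the censored process too. The second part therefore contributes at most $16q^2\ell^2\cdot3n^22^{-q}$, and our choice of $q$ gives $3n^22^{-q}\le\delta\le b$.

Martingale differences are orthogonal, so $\mathbb E_tZ^2\le32q^2\ell^2b$. Part 1 follows from (8). Part 2 is the same calculation for one round, with $L$ in place of $\ell$. ∎

### 4.3 Epochs

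We say that atom $i$ *overflows* when a round is drawn with $L>n$.

**Proposition 4.2.** *Sum $\alpha$ over all rounds of the padded process, up to and including the first overflow of atom $i$ if there is one. Then*
$$\mathbb E\sum\alpha\ \le\ G:=18\,\phi\,q\,(20q^3)^h.$$

*Proof.* We stop following the process when an overflow is drawn. Divide the rounds into *epochs*. Each epoch starts with a number $\ell$ and an interval $I\ni t$, both determined by the transcript, such that
$$8\le\ell\le2n,\qquad|I|\le16/\ell.$$
Initially $\ell=8$ and $I=[-1,1]$. This is allowed, since $K\ge1$ forces $n\ge4$.

Call a round *sharp* if $L>\ell$. Call it a *hit* if it takes the overlap summed over the epoch above $\delta$. An epoch ends after its first round that is sharp or a hit. Unless the process has stopped, the next epoch starts in one of three ways.

- **(a) Sharp, no hit.** Replace $\ell$ by $2L$, and intersect $I$ with the interval of Lemma 3.2.
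- **(b) Hit, not sharp.** Keep $\ell$ and $I$.
- **(c) Sharp hit.** Cut $I$ into $\lceil2L/\ell\rceil\le3L/\ell$ equal parts, each of length at most $8/L$. Append to the transcript the part containing $t$, with counting measure and with its indicator as density factor. This part is the new $I$, and $2L$ is the new $\ell$.

The addition in (c) is only a device for the proof and does not affect the process. In every case the density of the transcript vanishes for $t$ outside the current $I$.

*Leakage of one epoch.* Put $\nu=96q\sqrt\delta=96/q^3$, and recall that $q\ge256$ and $\ln n\le q/4$.

In case (a), apply Lemma 4.1(1) with $b=\delta$ up to the announcement of the sharp round. Then apply Lemma 4.1(2) with $b=\delta$ to that round, and average over its level using (6). The leakage is at most
$$(1+\nu)(1+\nu\ln n)\le1+1/q.$$

In case (b) the summed overlap is at most $\delta+1\le2$. Lemma 4.1(1) bounds the leakage by $1+96\sqrt2\,q$.

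In case (c), treat the rounds before the sharp one as in (a). Apply Lemma 4.1(2) with $b=1$ to each of the parts of $I$. The leakage is at most $(1+\nu)\cdot3(1+48q)\ln n$. Cases (b) and (c) together thus have leakage at most $40q^2$.

*Number of epochs.* Case (a) at least doubles $\ell$, so it occurs at most $\log_2n\le q/4$ times.

An epoch ending in a hit multiplies $p_i$ by
$$\prod(1+Fo)\ge1+F\sum o>Q.$$
After $h$ hits we have $p_i>Q^hD/(2n)\ge2$. From then on $b_i=0$, by (2). So there are at most $h$ hits.

*Total leakage.* Let $\Lambda$ be the leakage over $[-1,1]$ of the set of all transcripts at which an epoch starts. Sum over the possible sequences of cases. A run of cases (a), summed over its possible lengths, contributes a factor of at most $\sum_{0\le k\le q/4}(1+1/q)^k\le q/2$. Hence
$$\Lambda\le\sum_{k=0}^h(40q^2)^k(q/2)^{k+1}\le q(20q^3)^h.$$

*Use of smoothness.* Let $\pi$ be the conditional law of $t$. By Definition 1.2,
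$$\pi(I)\le\phi(|I|+1/n)\le18\phi/\ell.$$
By (7), an epoch contributes at most its $\ell$ to the expected sum of $\alpha$. Integrating over the transcripts that start an epoch, we obtain
$$\mathbb E\sum\alpha\le\int\ell(\omega)\int f_t(\omega)\,\pi(dt)\,d\omega\le\int\ell(\omega)\,\pi(I(\omega))\sup_tf_t(\omega)\,d\omega\le18\phi\Lambda.\qquad∎$$

## 5. Exact Recovery

We can now show that the pursuit eventually covers the support.

**Theorem 5.1.** *Let $y=Ax_0$ with $x_0$ $\phi$-smooth on $S$, and let $D\le n$ and $h$ satisfy* (1). *With probability at least $1-\varepsilon/2$, Balanced Pursuit stops without aborting, and its final $\ker B$ contains every atom of $S$.*

*Proof.* We have $q=O(\ln n)$ and $F\le8(n/D)^{1/h}q^8$. For a large enough $C$, condition (1) therefore gives
$$n\ge K\ge1000\,q\,mG/\varepsilon.\tag{10}$$

Work with the padded process. By (6) and Proposition 4.2, the probability that some atom of $S$ overflows is at most $mG/n\le\varepsilon/4$.

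Let $Y$ be the sum of $L_i\mathbf 1\{1/n\le L_i\le n\}$ over all $i\in S$ and all rounds, stopping for each $i$ at its first overflow. Each term has conditional mean at most $2\alpha\ln n\le\alpha q/2$, so $\mathbb EY\le qmG/2$. By Markov's inequality and (10), with probability at least $1-\varepsilon/2$,
$$\text{no atom overflows and}\quad Y\le K/500.\tag{11}$$

Assume (11). Suppose a round contributes $Y'$ to $Y$ and makes $N\ge1$ selections. Lemma 3.1 gives $N\le8(Y'+m/n)$. Since $8m/n\le1/2\le N/2$, we get $N\le16Y'$. The total number of selections is at most $16Y<K$, so the process does not abort.

In each round, the values of $\alpha$ for the atoms of $S$ add up to $1$. Proposition 4.2 thus shows that, on the event (11), there are almost surely only finitely many rounds. The process must stop with $\Theta=0$, which means $Ba_i=0$ for all $i\in S$. The original algorithm stops with the same $B$, since no weight changes once $By=0$. ∎

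*Proof of Theorem 1.3.* Run Balanced Pursuit for all $D\le n$ and $h\le\log_2n$ with $K\ge1$. Return the sparsest output, or any solution of $Ax=y$ if there is no output. The expected operation count is polynomial.

If $D\ge n$, the sparsity claim is trivial. Otherwise (1) forces $h\le\log_2n$, and the claim follows from Theorem 5.1 and (5). Finally, $\hat x-x_0$ is a null vector of $A$ with at most $D+m$ nonzeros. It vanishes if $D+m<\operatorname{Spark}(A)$. ∎

*Proof of Corollary 1.4.* For part 1 take $h=\lceil\sqrt{\ln n/\ln\ln n}\,\rceil$. Both $n^{1/h}$ and $(C\ln n)^{3h+10}$ are then $\exp(O(\sqrt{\ln n\ln\ln n}))$, so $D=\lfloor\phi m\Gamma/\varepsilon\rfloor$ satisfies (1) for a suitable $C'$. For part 2 take $h=1$ and $D=\lfloor cn/3\rfloor$. In both cases $m\le D$, and the stated hypotheses give $D+m<\operatorname{Spark}(A)$. ∎

## 6. Perturbed Signals

The method extends to signals that are only close to being sparse. Again the sparsity bound involves no condition number, and it does not grow as the perturbation shrinks.

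**Theorem 6.1.** *Let $y=Ax_0+e$, where $x_0$ is $\phi$-smooth on $m$ indices, $e$ is independent of $x_0$, and $\|e\|\le\eta$ with $\eta>0$. Let $D\le n$ and $h$ satisfy* (1) *with $\varepsilon=1/20$. Given $A,y,\eta,D,h$, a randomized algorithm returns, with probability at least $0.9$, a vector $\hat x$ with*
$$\|\hat x\|_0\le41D,\qquad\|A\hat x-y\|\le18\eta.$$
*For rational $A$, its expected number of operations is polynomial in the bit length of $A$.*

*Proof.* Condition on $e$. We change the balancing, the stopping rule and the output.

*Balancing with $\|B\|\le1$.* Keep $T$, $W$ and $u_j$ from Lemma 2.2. On $W^\perp$ put
$$\Sigma=I+\sum_{j\notin T}z_ju_ju_j^T,\qquad\kappa_j=z_ju_j^T\Sigma^{-1}u_j.$$
Start from $z_j=p_j/\|u_j\|^2$. While some $\kappa_j<p_j/2$, double that $z_j$. This at most doubles $\kappa_j$ and increases no other $\kappa_l$, so $\kappa_j\le p_j$ always holds. A doubling multiplies $\det\Sigma$ by $1+\kappa_j$. It therefore lowers
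$$\Phi=\ln\det\Sigma-\sum_{j\notin T}p_j\ln z_j$$
by at least $(\ln2-\frac12)p_j$.

Let $V_J$ be the Gram determinant of $\{u_j:j\in J\}$, with $V_\emptyset=1$. The Cauchy–Binet formula gives
$$\det\Sigma=\sum_{J\subseteq T^c}V_J\prod_{j\in J}z_j.\tag{12}$$
By (3) and Edmonds' description of the matroid polytope [24], the weights on $T^c$ are a convex combination of indicator vectors of linearly independent sets. Bound (12) below by each corresponding term and average the logarithms. This gives $\Phi\ge\min\{\ln V_J:V_J>0\}$.

So the doubling ends. For rational $A$, this lower bound and the initial $\Phi$ are polynomially bounded in the bit length, and hence so is the number of doublings. Define $B$ from $\Sigma$ as before. It is balanced, and $\|B\|\le1$.

*Stopping.* Put $\theta_*=20\eta/\sqrt K$. Omit the stopping test in step 1, and draw $\theta$ uniformly from $(0,M+\theta_*)$. If $\theta<\theta_*$, run step 3 with threshold $\theta_*$ and stop. With probability at least $1/3$ a round either makes a selection or is the last, so the expected number of rounds is $O(K)$.

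Pad the process with $\Theta=\sum\lambda_i+\eta+\theta_*$, and define levels using the threshold drawn. For Section 4, end the transcript when $\theta<\theta_*$ is drawn. That section used only that $\Theta\ge\lambda_i$, that $\Theta$ and the stopping rule depend only on the transcript, and that $y=y_0+tR_ia_i$. So (11) still holds with probability at least $39/40$.

Let $\bar\theta=\max(\theta,\theta_*)$. We have
$$\mathbb E\big[(\theta_*/\theta)^2\mathbf 1_{\theta\ge\theta_*}\big]\le\theta_*/\Theta,$$
which is the probability that the round is the last. Hence $\mathbb E\sum(\theta_*/\bar\theta)^2\le2$, and this sum is at most $80$ with probability at least $39/40$. Assume both events.

In the proof of Lemma 3.1 we now have $\|r\|^2\le4\tau\sum\lambda_i+\eta\|r\|$, and so $\|r\|^2\le8\tau\sum\lambda_i+\eta^2$. A round makes at most $16\sum L_i+2\eta^2/\bar\theta^2$ selections. As in Section 5, the total is at most
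$$32Y+320\eta^2/\theta_*^2<K,$$
so there is no abort. In the last round $\sum\lambda_i/\theta_*\le Y+1\le K/250$. Its final correlations are below $2\theta_*$, so
$$\|r\|^2\le4\theta_*\sum\lambda_i+\eta^2\le8\eta^2.$$

*Output.* Write $r=B(y-v)$, where $v$ is a combination of the atoms selected in the last round. Draw $J\subseteq T^c$ with probability proportional to its term in (12). This is a determinantal distribution, which can be sampled efficiently [25], and $\mathbb E|J|=\sum\kappa_j\le p(T^c)$.

For $w=P_{W^\perp}(y-v)$, applying (12) with $w$ as one more vector gives the known identity (see [26])
$$\mathbb E\operatorname{dist}\big(w,\operatorname{span}\{u_j:j\in J\}\big)^2=\frac{\det(\Sigma+ww^T)-\det\Sigma}{\det\Sigma}=w^T\Sigma^{-1}w=\|r\|^2.$$
Let $\hat x$ be the least squares fit of $y$ on a basis of $W$ chosen from the atoms, the atoms in $J$, and those selected in the last round. Two more uses of Markov's inequality, each with failure probability $1/40$, give $\|\hat x\|_0\le40D+K\le41D$ and $\|A\hat x-y\|^2\le320\eta^2$. ∎

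## 7. Conclusions

We have shown that, for smoothed coefficients, the sparsity that can be recovered exactly in polynomially many real operations is within a factor $n^{o(1)}$ of the Spark bound, for every atom set and every support. The polar polytope plays two roles. Its inequalities bound the number of atoms selected in a round, and they confine the coefficient of any atom that the round misses.

The constants are large, and we make no claim that the algorithm is practical. Our assumption also needs random magnitudes, so random signs alone are not covered. The factor $\exp(O(\sqrt{\ln n\ln\ln n}))$ arises because each of the $h$ hits may multiply the leakage by a power of $\ln n$. We do not know whether it can be reduced to a fixed power of $\ln n$ at all redundancies.

## References

[1] D. L. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization," *Proc. Natl. Acad. Sci.*, vol. 100, 2003.

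[2] S. S. Chen, D. L. Donoho and M. A. Saunders, "Atomic decomposition by basis pursuit," *SIAM J. Sci. Comput.*, vol. 20, 1998.

[3] J.-J. Fuchs, "On sparse representations in arbitrary redundant bases," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[4] Y. C. Pati, R. Rezaiifar and P. S. Krishnaprasad, "Orthogonal matching pursuit: Recursive function approximation with applications to wavelet decomposition," *Proc. Asilomar Conf.*, 1993.

[5] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[6] M. D. Plumbley, "Polar polytopes and recovery of sparse representations," arXiv:cs/0510032, 2005.

[7] T. Zhang, "Sparse recovery with orthogonal matching pursuit under RIP," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[8] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Comput.*, vol. 24, 1995.

[9] E. Amaldi and V. Kann, "On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems," *Theoret. Comput. Sci.*, vol. 209, 1998.

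[10] D. Foster, H. Karloff and J. Thaler, "Variable selection is hard," *Proc. COLT*, 2015.

[11] J. Kelner, F. Koehler, R. Meka and D. Rohatgi, "On the power of preconditioning in sparse linear regression," *Proc. FOCS*, 2021.

[12] E. Aigner-Horev, D. Hefetz and M. Trushkin, "Smoothed analysis in compressed sensing," arXiv:2505.05188, 2025.

[13] G. Chandrasekaran, R. Meka and K. Stavropoulos, "Sparse linear regression is easy on random supports," arXiv:2511.06211, 2025.

[14] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, 2004.

[15] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM J. Comput.*, vol. 35, 2006.

[16] D. L. Donoho, Y. Tsaig, I. Drori and J.-L. Starck, "Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

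[17] D. Wipf, "Sparse estimation with structured dictionaries," *Proc. NIPS*, 2011.

[18] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, vol. 42, 1995.

[19] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth, "Preserving statistical validity in adaptive data analysis," *Proc. STOC*, 2015.

[20] I. Issa, A. B. Wagner and S. Kamath, "An operational approach to information leakage," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[21] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.*, vol. 134, 1998.

[22] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, 2002.

[23] D. Dadush and A. Ramachandran, "Strongly polynomial frame scaling to high precision," *Proc. SODA*, 2024.

[24] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

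[25] J. B. Hough, M. Krishnapur, Y. Peres and B. Virág, "Determinantal processes and independence," *Probab. Surveys*, vol. 3, 2006.

[26] M. Dereziński, R. Khanna and M. W. Mahoney, "Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method," *Proc. NeurIPS*, 2020.
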